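# A Convex Empirical Risk for Offline Inverse RL and Dynamic Discrete Choice: Global Convergence without Jacobian Conditioning or Realizability

Claude

*Autonomous unpublished manuscript*

## Abstract

We study gradient-based estimation of the soft $Q$-function in offline inverse reinforcement learning (IRL) and dynamic discrete choice (DDC) models. Kang, Yoganarasimhan and Jain (2025) minimize a negative log-likelihood plus a squared Bellman error. Their global convergence theorem assumes realizability and a Jacobian condition that requires at least as many parameters as sampled state-action pairs. We show that bounding the dual variable (the critic) below by $-1$ makes the risk convex in $Q$ without changing what it identifies. This threshold is exact: under any looser bound, spurious local minima appear and global minimization is NP-hard. The resulting ascent-descent method converges globally on every dataset for linear and kernel classes, and for wide networks up to a term that vanishes with the width. It needs no Polyak–Łojasiewicz (PL) condition and no realizability, and it satisfies an oracle inequality with minimax optimal statistical rates. For every finite-dimensional linear class and every transition kernel, the squared error in $Q^*$ is of the order of the squared approximation error plus $1/N+1/T$, with $N$ samples and $T$ steps. No Bellman completeness is required.

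## 1 Introduction

Records of past decisions are often plentiful even when the objective behind them is unknown. Offline IRL and DDC estimation try to recover that objective, because a reward function predicts behavior after incentives or dynamics change and an imitated policy does not. In a large state space, one wants an estimator that builds no transition model and can be trained by gradient steps.

Kang, Yoganarasimhan and Jain (2025), henceforth KYJ, proposed such an estimator, GLADIUS. Their Theorems 12 and 13 bound its excess risk and its squared error in $Q^*$ by $O(1/N+T^{-1/2})$. Kang and Jang (2026) obtain $O(1/N+1/T)$ for objectives that satisfy PL and quadratic-growth conditions uniformly in $N$.

Both results rest on a PL inequality. KYJ derive it by assuming that the Jacobian of the sampled $Q$-values has full row rank. If the state distribution has no atoms, every fixed finite-dimensional class violates this assumption once $N$ is large. If the class grows with $N$, the PL constant in their proof is at most of order $\mu_Q/N^2$, where $\mu_Q$ is their conditioning constant. This leaves the following question.

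> *Can likelihood-plus-Bellman risk minimization be made globally convergent without assuming that the model can interpolate the data, or even that it contains $Q^*$?*

**Our contributions.** It can, by bounding the critic.

- **An exact convexity threshold.** If the critic is at least $-1$, the curvature of the likelihood offsets the negative curvature of the Bellman term. Under every looser bound, including the unconstrained risk of KYJ, there are spurious minima for a realizable one-parameter class, and minimization over linear classes is NP-hard (Theorem 1).
- **Global convergence without either assumption of KYJ.** For linear and kernel classes of radius $R$, the full-batch optimization error is at most $100R^2/T$ on every dataset. The population risk approaches the best in the class, with a statistical term governed by the effective dimension (Theorem 3). The resulting rates are optimal (Proposition 4).
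- **Networks.** Theorem 3 covers wide networks. For a smooth network of any width, it suffices that the tangent model contain one good function, where KYJ require it to contain all functions on the sample (Theorem 5).
- **Recovery of $Q^*$.** For finite-dimensional linear classes we obtain squared error $O(\varepsilon_{\rm app}^2+1/N+1/T)$, where $\varepsilon_{\rm app}$ is the $L_2$ approximation error. With full batches the last term decays geometrically (Theorem 6).

Section 2 reviews earlier work and Section 3 gives the set-up. Sections 4 and 5 present the risk and the algorithm. Section 6 states the guarantees, and the proofs are in the appendix.

## 2 Related works

Table 1 lists the closest guarantees. Here $n$ counts the parameters of the model and the critic.

| Result | Structural requirements | Quantity bounded | Bound |
|---|---|---|---|
| KYJ (2025) | Realizability, Jacobian conditioning | Risk, squared $Q^*$-error | $1/N+T^{-1/2}$ |
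| Kang and Jang (2026) | Two-sided PL and quadratic growth, uniformly in $N$ | Critic-restricted risk | $1/N+1/T$ |
| van der Laan et al. (2025) | Coverage, approximate Bellman completeness, regression guarantees | Reward error | Inherited from the regressions |
| Theorem 3, full batch | Linear or kernel class | Critic-restricted risk | Approximation error $+\min\{n/N,N^{-1/2}\}+1/T$ |
| Theorem 6 | Finite-dimensional linear class | Risk, squared $Q^*$-error | Approximation error $+\,1/N+1/T$ |

*Table 1: Guarantees, up to constants.*

### 2.1 Dynamic discrete choice model estimation literature

The estimators of Rust (1987) and Hotz and Miller (1993) use a transition model. Identification from a normalized action is due to Magnac and Thesmar (2002). Adusumilli and Eckardt (2019) avoid the transition model through temporal-difference (TD) methods. KYJ avoid it through the conjugate form of the squared Bellman error (Antos et al., 2008; Dai et al., 2018). We keep their two losses and their identification strategy.

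### 2.2 Offline inverse reinforcement learning literature

Geng et al. (2020) and van der Laan et al. (2025) first estimate the policy and then solve a policy evaluation problem. Occupancy weighting can replace Bellman completeness in the second step, provided the occupancy ratio is well approximated (van der Laan and Kallus, 2026). Schlaginhaufen and Kamgarpour (2026) prove fast rates for min-max IRL with linear rewards.

The closest precedent for our convexity argument is IQ-Learn (Garg et al., 2021). Its objective is concave when a concave nondecreasing function is applied to the implied reward, and Wulfmeier et al. (2024) rewrite it as a TD-regularized likelihood. Theorem 1(a) applies the same mechanism to the anchor-action risk. Our additions are the exactness of the threshold and the guarantees for stochastic transitions, which use a loss that is convex-concave sample by sample.

We also use several known tools:

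- stochastic extragradient (Korpelevich, 1976; Juditsky et al., 2011) and restarting (Hazan and Kale, 2014);
- uniform convergence of gradients by vector contraction (Maurer, 2016; Foster et al., 2018);
- comparison with the tangent model (Kawaguchi et al., 2019);
- contraction of Bellman operators in $L_q$ for large $q$ (see Yang et al., 2026).

## 3 Problem set-up and backgrounds

### 3.1 Setup

Consider an MDP $(\mathcal S,\mathcal A,P,\nu_0,r,\beta)$ with measurable state space, finite action space, bounded reward and $\beta\in(0,1)$. For bounded $Q$, define
$$V_Q(s)=\log\sum_a e^{Q(s,a)},\qquad \ell_Q(s,a)=V_Q(s)-Q(s,a),\qquad \pi_Q(a\mid s)=e^{-\ell_Q(s,a)}.$$
In both maximum-entropy IRL and logit DDC, the agent follows $\pi^*=\pi_{Q^*}$, where $Q^*(s,a)=r(s,a)+\beta\,\mathbb E[V_{Q^*}(s')\mid s,a]$.

**Assumption 1 (Sampling).** The data are $N$ independent copies of two consecutive decisions $z=(s,a,s',a')$ of the agent. The law $d$ of $s$ satisfies
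$$\beta\,\mathbb P(s'\in\cdot)\le d(\cdot).\tag{1}$$

Condition (1) holds for the discounted occupancy measure used by KYJ and for every stationary distribution of the agent. Section 6.3 covers data in which $a'$ is missing. We write $\|h\|_{2,*}^2=\mathbb E[h(s,a)^2]$.

### 3.2 Identification, Bellman error and TD error

**Assumption 2 (Anchor action).** Each state $s$ has an action $a_s$ whose reward is known.

Let $I=\mathbf 1\{a=a_s\}$ and $\|u\|_I^2=\mathbb E[Iu(s)^2]$. The anchor TD error and Bellman error are
$$\delta_Q=r(s,a_s)+\beta V_Q(s')-Q(s,a_s),\qquad b_Q(s)=\mathbb E[\delta_Q\mid s,\,a=a_s].$$
The risk of KYJ is $\mathcal R_{\exp}(Q)=\mathbb E[\ell_Q(s,a)+Ib_Q(s)^2]$. Let $\mathrm{kl}_Q(s)$ be the Kullback–Leibler divergence of $\pi^*(\cdot\mid s)$ from $\pi_Q(\cdot\mid s)$, and let $\mathrm{KL}(Q)=\mathbb E\,\mathrm{kl}_Q(s)$. The excess risk is
$$\mathcal E_{\exp}(Q):=\mathcal R_{\exp}(Q)-\mathcal R_{\exp}(Q^*)=\mathrm{KL}(Q)+\|b_Q\|_I^2.$$
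It vanishes exactly when $Q=Q^*$ almost everywhere (KYJ, Theorem 3).

## 4 Bounded-critic ERM framework

### 4.1 Identification via a convex expected risk

The square has the conjugate form $b^2=\max_u(ub-u^2/4)$. For $c\in(0,\infty]$, restrict the maximum to $u\ge-c$:
$$\rho_c(b)=\max_{u\ge-c}\Big(ub-\frac{u^2}4\Big)=\begin{cases}b^2,&b\ge-c/2,\\ -cb-c^2/4,&b<-c/2.\end{cases}$$
Define $\mathcal R_c(Q)=\mathbb E[\ell_Q(s,a)+I\rho_c(b_Q(s))]$, so that $\mathcal R_\infty=\mathcal R_{\exp}$. Since $\rho_c$ is nonnegative and vanishes only at zero, every $\mathcal R_c$ identifies $Q^*$. Each also coincides with $\mathcal R_{\exp}$ in a sup-norm neighborhood of $Q^*$.

Throughout, a linear class may include a known offset.

**Theorem 1 (Convexity threshold).**

**(a)** If $c\le1$, then $\mathcal R_c$ is convex on the bounded functions, for every MDP and every $d$ satisfying (1).

**(b)** For every $\beta$ and every $c\in(1,\infty]$, there are a three-state deterministic MDP and a one-parameter linear class containing $Q^*$ on which $\mathcal R_c$ has a local minimum that is not global.

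**(c)** Fix a rational $\beta$, and fix $c>1$ rational or infinite. It is NP-hard to compute, to inverse-polynomial accuracy, the minimum of $\mathcal R_c$ over a Euclidean ball of a linear class. This holds for explicitly given finite deterministic MDPs with polynomially bounded parameters.

Part (b) shows that Jacobian conditioning cannot simply be deleted from the theorem of KYJ. Part (c) shows that, once realizability is dropped as well, changing the optimizer is not enough unless $\mathrm P=\mathrm{NP}$.

### 4.2 Estimation via convex-concave empirical risk minimization

We use critics $u_\omega(s)=\langle\omega,\chi(s)\rangle$ with $\|\omega\|\le1$. The feature map $\chi$ takes values in the unit ball of a separable Hilbert space, so $|u_\omega|\le1$. It may consist of kernel features or the tangent features of a network. Define
$$f(Q,\omega;z)=\ell_Q(s,a)+\beta\,\ell_Q(s',a')+I\Big(u_\omega(s)\,\delta_Q-\frac{u_\omega(s)^2}4\Big).\tag{2}$$
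Let $F$ and $\widehat F$ be its population and sample means. The empirical risk and the critic-restricted excess risk are
$$\widehat g(Q)=\max_{\|\omega\|\le1}\widehat F(Q,\omega),\qquad \mathcal E(Q)=\max_{\|\omega\|\le1}F(Q,\omega)-F(Q^*,0).$$

**Lemma 2.** For every $z$, the loss $f$ is convex in $Q$ and concave in $\omega$. Moreover,
$$\mathrm{KL}(Q)\le\mathcal E(Q)\le2\mathcal E_{\exp}(Q).$$
If $\|b_Q-\Lambda u_\omega\|_I^2\le\varepsilon_u$ for some $\Lambda\ge1$ and $\|\omega\|\le1$, then $\mathcal E_{\exp}(Q)\le2\Lambda\mathcal E(Q)+\varepsilon_u$.

**Remark.** On panel data the likelihood of the next decision is already in the objective. The sum of $\ell_Q$ over all decisions of a path and of the critic term over its transitions is therefore convex in $Q$ without the second term of (2).

## 5 GLADIUS-B: Algorithm for bounded-critic ERM

Let $\{Q_\theta:\theta\in\Theta\}$ be the model. We write $\theta$ for $Q_\theta$ in arguments and subscripts. For a batch $\mathcal B$, let $W_{\mathcal B}$ be the batch mean of $(\nabla_\theta f,-\nabla_\omega f)$.

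> **Algorithm 1 (GLADIUS with a bounded critic).**
>
> **Input:** a closed convex $\Theta'\subseteq\Theta$ (by default $\Theta$), any $\theta_1\in\Theta'$, a length $T$, and a step size $\eta\le1/20$.
>
> 1. Set $x_1=(\theta_1,0)$. Let $\Pi$ be the projection onto $\Theta'\times\{\|\omega\|\le1\}$.
> 2. For $t=1,\dots,T$, draw independent batches $\mathcal B_1,\mathcal B_2$ uniformly from the data, and set
> $$y_t=\Pi\big(x_t-\eta W_{\mathcal B_1}(x_t)\big),\qquad x_{t+1}=\Pi\big(x_t-\eta W_{\mathcal B_2}(y_t)\big).$$
> 3. Return $(\widehat\theta,\widehat\omega)=T^{-1}\sum_ty_t$.

A *restart* runs the algorithm again from $\theta_1=\widehat\theta$. We let $\sigma^2$ bound the variance of $W_{\mathcal B}$ given the data, with $\sigma=0$ for full batches.

Algorithm 1 differs from GLADIUS in two ways. It parametrizes and bounds the dual variable itself, in place of the continuation value $\zeta$. It also takes averaged extragradient steps.

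## 6 Theoretical guarantees for GLADIUS-B

### 6.1 Conditions on the parametrization

**Assumption 3 (Bounded derivatives).** $\Theta$ is a closed convex subset of a separable Hilbert space and lies within distance $R\ge1$ of some $\theta_0\in\Theta$. For some $B\ge1$ and $\kappa\in[0,1]$, uniformly over $(s,a)$ and $\theta,\theta'\in\Theta$,
$$|Q_\theta|,\,|Q^*|\le B,\qquad\|\nabla Q_\theta\|\le1,\qquad\|\nabla Q_\theta-\nabla Q_{\theta'}\|\le\kappa\|\theta-\theta'\|.$$

After rescaling $\theta$, this is a uniform version of the smoothness part of KYJ's Assumption 5. Linear and kernel classes have $\kappa=0$. A network $w^{-1/2}\sum_{j\le w}\pm\varphi(\langle\theta_j,x\rangle)$ with $\|x\|\le1$ and $|\varphi'|,|\varphi''|\le1$ has $\kappa=w^{-1/2}$. For deep smooth networks, Liu et al. (2022) prove curvature bounds of the same order, up to logarithms, at finitely many inputs with high probability. Bounds at the sampled inputs suffice for Theorem 3(a).

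Let $p>0$ be a lower bound on the probabilities $\pi^*(a\mid s)$. One may always take $p=e^{-2B}/|\mathcal A|$. The letter $C$ denotes constants bounded by a fixed polynomial in $B$, $R$ and $1/p$.

Put $\phi=\nabla Q_{\theta_0}$ and $\tilde\phi(s,a)=\phi(s,a)-\phi(s,a_s)$. Define
$$\Sigma_Q=\mathbb E\sum_{a\in\mathcal A}\tilde\phi(s,a)^{\otimes2},\qquad\Sigma_u=\mathbb E[I\chi(s)^{\otimes2}],$$
$$\mathcal N(\alpha)=\sum_{\Sigma\in\{\Sigma_Q,\Sigma_u\}}\operatorname{tr}\big[\Sigma(\Sigma+\alpha)^{-1}\big],\qquad\mathfrak r_N=\inf_{\alpha>0}\Big\{\alpha+\frac{\mathcal N(\alpha)}N\Big\}.$$
The rate $\mathfrak r_N$ satisfies three standard bounds:

- $\mathfrak r_N\le CN^{-1/2}$ always;
- $\mathfrak r_N\le n/N$ if $(\theta,\omega)$ has dimension $n$;
- $\mathfrak r_N=O(N^{-m/(m+1)})$ if the $j$-th eigenvalues of $\Sigma_Q$ and $\Sigma_u$ are $O(j^{-m})$ with $m>1$.

### 6.2 Global convergence of GLADIUS-B

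Assumptions 1–3 are in force from now on. Write $\widehat g^*=\inf_\Theta\widehat g$ and $\mathcal E^\circ=\inf_\Theta\mathcal E$.

**Theorem 3 (Global convergence).** Run Algorithm 1 from any point with $\eta=\min\{1/20,\,R/(\sigma\sqrt T)\}$.

**(a)** For every dataset,
$$\mathbb E\big[\widehat g(\widehat\theta)-\widehat g^*\big]\le\Delta_T:=\frac{100R^2}T+\frac{9R\sigma}{\sqrt T}+24R^2\kappa.$$

**(b)** The population risk satisfies
$$\mathbb E\,\mathcal E(\widehat\theta)\le\mathcal E^\circ+C\Big(\sqrt{\mathcal E^\circ\mathfrak r_N}+\mathfrak r_N+\Delta_T\Big).$$

**(c)** Suppose that for each $\theta$ some critic satisfies $\|b_\theta-\Lambda u_\omega\|_I^2\le\varepsilon_u$, where $\Lambda\ge1$. Then
$$\mathbb E\,\mathcal E_{\exp}(\widehat\theta)\le C\Lambda\Big(\inf_\Theta\mathcal E_{\exp}+\mathfrak r_N+\Delta_T\Big)+\varepsilon_u.$$

No PL constant or smallest eigenvalue enters these bounds. The statistical term is optimal because the model contains logistic regression, whose classical lower bound carries over.

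**Proposition 4.** Let $0<\mu\le(1-\beta)/n$. There is a family of problems realizable in one linear class, with $B=R=1$, $p=1/4$, $\Sigma_Q=\mu\,\mathrm{Id}_n$ and $b_\theta\equiv0$, on which every estimator $\widehat Q$ has
$$\sup\mathbb E\,\mathrm{KL}(\widehat Q)\ge c_0\min\{\mu,\,n/N\}.$$
Here $c_0>0$ is an absolute constant.

Taking $\mu=(1-\beta)/n$ with $n\le\sqrt N$ matches the rates $n/N$ and $N^{-1/2}$. Taking $\mu=(1-\beta)n^{-m}$ with $n\asymp N^{1/(m+1)}$ matches the third rate. These problems also lie in a tabular class that satisfies Jacobian conditioning with $\mu_Q=1$. Hence the constant in an $O(1/N)$ bound must grow with the dimension even under the assumptions of KYJ.

For a narrow network, the term $R^2\kappa$ is not small. Restarting on small regions removes it.

**Theorem 5 (Networks of any width).** Fix $D>0$ and $\tau\in(0,1]$. Perform $k$ successive runs of Algorithm 1, each with $\Theta'$ equal to the part of $\Theta$ within distance $\tau D$ of its starting point. Suppose that at each starting point $\theta$ there is $v$ with
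$$\|v\|\le D,\qquad\theta+\tau v\in\Theta,\qquad\widehat g\big(Q_\theta+\langle\nabla Q_\theta,v\rangle\big)\le\widehat g^*+\varepsilon_{\tan}.\tag{3}$$
Then the final output satisfies
$$\mathbb E\big[\widehat g(\widehat\theta)-\widehat g^*\big]\le\varepsilon_{\tan}+C(1-\tau)^k+27\kappa\tau D^2+\frac1\tau\Big(\frac{1+\tau^2D^2}{\eta T}+4\eta\sigma^2\Big).$$
If $(\theta,\omega)$ has dimension $n$, then Theorem 3(b) and (c) hold with this bound in place of $\Delta_T$ and with $n\log(3RN)/N$ in place of $\mathfrak r_N$.

All terms other than $\varepsilon_{\tan}$ can be made small in polynomially many steps. Jacobian conditioning on $M$ sampled pairs gives (3) with $\varepsilon_{\tan}=0$ and $D=2B\sqrt{M/\mu_Q}$, as long as the starting points stay $\tau D$ away from the boundary of $\Theta$. Condition (3) is much weaker. For a network with a linear output layer, it holds whenever some feasible readout of the current hidden features has low risk.

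### 6.3 Estimation error for $Q^*$

The hypothesis of Theorem 3(c) restricts the unknown transition kernel. It can be avoided by building the critic from the model alone. Let $q$ be the smallest even integer with $\beta^{q/2}\le\beta p$, and take
$$\chi(s)=\phi(s,a_s)^{\otimes(q-1)}.\tag{4}$$
The tensor is never stored. The critic stays in the span of the sampled features, whose inner products are $\langle\phi(s,a_s),\phi(\bar s,a_{\bar s})\rangle^{q-1}$. Let $\varepsilon_{\rm app}=\inf_\Theta\|Q_\theta-Q^*\|_{2,*}$.

**Theorem 6 ($Q^*$-error rate).** Use the critic (4).

**(a)** Suppose the class is linear and $\mathbb E[\phi(s,a)^{\otimes2}]\succeq\lambda_0\,\mathrm{Id}$ with $\lambda_0>0$. There are an integer $\Gamma$ and a constant $C'$, depending only on $(\beta,p,B,R,\lambda_0)$, with the following property. Restart Algorithm 1, using $T_j=20\Gamma2^j$ steps of size $\Gamma/T_j$ in run $j$ and batches of size one. At the end of any run, after $T$ steps in total,
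$$\mathbb E\|Q_{\widehat\theta}-Q^*\|_{2,*}^2\le C'\Big(\varepsilon_{\rm app}^2+\frac1N+\frac1T\Big).$$
With full batches and $T_j=20\Gamma$, the term $1/T$ is replaced by $4^{-T/(20\Gamma)}$.

**(b)** For any class satisfying Assumption 3, the output in Theorem 3 satisfies
$$\mathbb E\|Q_{\widehat\theta}-Q^*\|_{2,*}^2\le C'\big(\varepsilon_{\rm app}^2+\mathfrak r_N+\Delta_T\big)^{2/q},$$
where $C'$ depends only on $(\beta,p,B,R)$.

The same bounds hold for $\mathbb E\,\mathcal E_{\exp}(\widehat\theta)$.

Every finite-dimensional linear class has $\lambda_0>0$ once redundant features are removed. Under realizability, part (a) gives an $L_2$ error of $O(N^{-1/2}+T^{-1/2})$, compared with $O(N^{-1/2}+T^{-1/4})$ in KYJ, and it does so without Jacobian conditioning.

**Remark (Data without $a'$).** Delete the second term of (2) and use a fresh triple $(s,a,s')$ for each gradient evaluation. Then part (a) holds with the bound $C'(\varepsilon_{\rm app}^2+1/T)$ for $T\le N/2$. This is verified at the end of Appendix A.7.

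**Remark (Rewards).** The reward implied by $Q$ is $r_Q=Q-\beta\,\mathbb E[V_Q(s')\mid s,a]$. By (6) below, $\|r_Q-r\|_{2,*}\le(1+p^{-1/2})\|Q-Q^*\|_{2,*}$. Evaluating $r_{Q_{\widehat\theta}}$ takes one ordinary regression, whose error is added.

## 7 Conclusion

Bounding the critic turns likelihood-plus-Bellman risk minimization into a convex-concave problem, and the required bound is exact. This gives global convergence without interpolation or realizability.

Some limits remain. For narrow networks the guarantee is conditional on (3), and its rate in $T$ is slower than a PL rate. The constant in Theorem 6 is exponential in $q$, which grows like $\log(1/p)/(1-\beta)$. Error amplification of this kind is known in offline policy evaluation without completeness (Wang et al., 2021). We do not claim that this constant or the exponent $2/q$ is optimal.

## Appendix A Technical proofs

### A.1 Proof of Theorem 1

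**(a)** For bounded measurable $u\ge-c$, let $F_0(Q,u)=\mathbb E[\ell_Q(s,a)+I(u\delta_Q-u^2/4)]$. Up to terms affine in $Q$, this equals $\int V_Q\,dm_u$, where
$$m_u(\cdot)=d(\cdot)+\beta\,\mathbb E[Iu(s)\mathbf 1\{s'\in\cdot\}]\ge d(\cdot)-\beta\,\mathbb P(s'\in\cdot)\ge0.$$
Since $V_Q(s)$ is convex in $Q$, so is $F_0(\cdot,u)$. Finally, $\mathcal R_c(Q)=\sup_uF_0(Q,u)$, with the supremum attained at $u=\max\{2b_Q,-c\}$.

**A common construction for (b) and (c).** The states are $x_1,\dots,x_n$, $y_1,\dots,y_n$ and $o$. The actions are $0$, the anchor, and $1$. Action $0$ at $x_i$ leads to $y_i$, and every other transition leads to $o$. The initial state is uniform on the $x_i$.

Set $Q^*(y_i,1)=-M$ with $M\ge0$, set $Q^*=0$ elsewhere, and define $r$ by the Bellman equation. The discounted occupancy has $d(x_i)=(1-\beta)/n$ and $d(y_i)=\beta(1-\beta)/(2n)$.

Form $Q$ from $Q^*$ by adding $t_i$ at $(y_i,1)$ and adding $w_i$ at both actions of $x_i$. This changes the policy only at the $y_i$ and the anchor residual only at the $x_i$. With $\psi(t)=\log\frac{1+e^{t-M}}{1+e^{-M}}$, we get $\mathcal R_c(Q)-\mathcal R_c(Q^*)=\frac{1-\beta}{2n}J$, where
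$$J=\sum_i\Big[\beta\big(\psi(t_i)-\psi'(0)t_i\big)+\rho_c\big(\beta\psi(t_i)-w_i\big)\Big].$$

**(b)** Take $n=1$, a finite $c'\in(1,c]$, and $k\in(0,1-1/c')$. Use the class $t_1=\theta$, $w_1=\beta k\theta$, which contains $Q^*$ at $\theta=0$. We have
$$|\psi(t)-(t-M)_+|\le\log2,\qquad -c'b-c'^2/4\le\rho_c(b)\le b^2.$$
Hence, as $M\to\infty$,
$$J(M)\ge c'\beta kM-O(1),\qquad J\Big(\frac M{1-k}\Big)\le\frac{\beta kM}{1-k}+O(1).$$
Since $1/(1-k)<c'$, the second value is smaller for large $M$. Also $J(\theta)\to\infty$ as $\theta\to\infty$. So $J$ has a local minimum in $(M,\infty)$. It is not global, because $J(0)=0$ and $J(\theta)>0$ for $\theta\ne0$.

**(c)** We use the standard reduction from MAX-CUT to the $2\to1$ norm. Take a graph on $n$ vertices with maximum cut $k$, and let $\mathbf a_i$ be the row of vertex $i$ in its signed incidence matrix. Put
$$M=0,\qquad t_i=\langle\mathbf a_i,\theta\rangle,\qquad w_i=\beta t_i/2+L,\qquad\|\theta\|\le R=8n^2.$$
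With $g_i=\log\cosh(t_i/2)$, we have $J=\sum_i[\beta g_i+\rho_c(\beta g_i-L)]$. Moreover,
$$\max_\theta\sum_i|t_i|=R\max_{e\in\{\pm1\}^n}\Big\|\sum_ie_i\mathbf a_i\Big\|=2R\sqrt k.$$
Since $|t_i|/2-\log2\le g_i\le|t_i|/2$, the number $g^*=\max_\theta\sum_ig_i$ lies in $[R\sqrt k-n,\,R\sqrt k]$. In particular $g^*\le Rn$.

For finite $c$, take $L=Rn+\lceil c\rceil$. Then
$$J=n(cL-c^2/4)-(c-1)\beta\sum_ig_i.$$
For $c=\infty$, take $L=(Rn)^2$. Then
$$J=nL^2-(2L-1)\beta\sum_ig_i+\beta^2\sum_ig_i^2,$$
and the last term lies in $[0,(2L-1)\beta]$.

In either case, knowing $\min J$ to within $\beta\min\{c-1,1\}$ determines $g^*$ to within $2$, and hence $R\sqrt k$ to within $n+2$. Distinct integers $k\le n^2/4$ give values of $R\sqrt k$ that differ by at least $R/n>2(n+2)$. So $k$ is determined. ∎

### A.2 Proof of Lemma 2 and elementary bounds

Up to terms affine in $Q$,
$$f=V_Q(s)+\beta\big(1+Iu_\omega(s)\big)V_Q(s'),$$
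which is convex because $u_\omega\ge-1$. Concavity in $\omega$ is immediate. Next, define
$$G(Q,\omega):=F(Q,\omega)-F(Q^*,0)=K(Q)+\mathbb E\big[I(u_\omega b_Q-u_\omega^2/4)\big],$$
where $K(Q)=\mathbb E[\mathrm{kl}_Q(s)+\beta\,\mathrm{kl}_Q(s')]$. By (1), $\mathrm{KL}\le K\le2\,\mathrm{KL}$. The risk comparisons follow from the choice $\omega=0$ and from
$$\frac{b^2-(b-\Lambda u)^2}{2\Lambda}\le ub-\frac{u^2}4\le b^2.\qquad∎$$

We record three facts for later use. Let $h=Q-Q^*$ with $\|Q\|_\infty\le C$. Let $\tilde h(s)$ be the vector $(h(s,a)-h(s,a_s))_a$, with Euclidean norm $|\tilde h(s)|$. First,
$$C^{-1}|\tilde h(s)|^2\le\mathrm{kl}_Q(s)\le\tfrac12|\tilde h(s)|^2,\qquad|\ell_Q-\ell_{Q^*}|(s,a)\le2|\tilde h(s)|.\tag{5}$$
Indeed, Taylor's formula gives $\mathrm{kl}_Q(s)=\int_0^1(1-t)\operatorname{Var}_{\pi_{Q^*+th}}(h)\,dt$. The variance is at most $|\tilde h|^2$. With $x=2\|h\|_\infty$, it is at least $e^{-tx}\operatorname{Var}_{\pi^*}(h)\ge e^{-tx}p^2|\tilde h|^2$, and $\int_0^1(1-t)e^{-tx}dt\ge1/(2+x)$. The last bound in (5) holds because $\ell_Q$ is invariant under statewise shifts and 2-Lipschitz in the sup norm.

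Second, $\pi^*\ge p$ and (1) give
$$\mathbb E\max_ah(s,a)^2\le\frac{\|h\|_{2,*}^2}p,\qquad\beta\,\mathbb E\max_ah(s',a)^2\le\frac{\|h\|_{2,*}^2}p,\qquad\text{hence}\quad\mathcal E_{\exp}(Q)\le C\|h\|_{2,*}^2.\tag{6}$$

Third, $f$ is 6-Lipschitz in $Q$ for the sup norm. The same is then true of $\widehat F$, $\widehat g$, $G$, $K$ and $\mathcal E$.

### A.3 Optimization error

**Lemma 7.** Suppose $\Theta'$ has diameter at most $2R'$. There is a random variable $Y$ with $\mathbb E[Y\mid\text{data},\theta_1]\le4\eta\sigma^2$ such that, simultaneously for all $\theta\in\Theta'$ and $\|\omega\|\le1$,
$$\widehat F(\widehat\theta,\omega)-\widehat F(\theta,\widehat\omega)\le\frac{\|\theta_1-\theta\|^2+\|\omega\|^2}{\eta T}+Y+24\kappa R'^2.$$

*Proof.* Let $W$ be the full-batch field. The gradients $\nabla\ell_\theta$ and $\nabla\delta_\theta$ are bounded by 2 and are 3-Lipschitz. So the two blocks of $W$ change by at most $9\|\Delta\theta\|+2\|\Delta\omega\|$ and $2\|\Delta\theta\|+\frac12\|\Delta\omega\|$, and $W$ is 10-Lipschitz.

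Write the two batch fields as $g_t=W(x_t)+\xi_t$ and $g_t'=W(y_t)+\xi_t'$, and let $x=(\theta,\omega)$. The two projections and Young's inequality give
$$\begin{aligned}
2\eta\langle g_t',x_{t+1}-x\rangle&\le\|x_t-x\|^2-\|x_{t+1}-x\|^2-\|x_{t+1}-x_t\|^2,\\
2\eta\langle g_t,y_t-x_{t+1}\rangle&\le\|x_t-x_{t+1}\|^2-\|y_t-x_{t+1}\|^2-\|y_t-x_t\|^2,\\
2\eta\langle g_t'-g_t,y_t-x_{t+1}\rangle&\le3\eta^2\big(100\|y_t-x_t\|^2+\|\xi_t\|^2+\|\xi_t'\|^2\big)+\|y_t-x_{t+1}\|^2.
\end{aligned}$$
Add these, sum over $t$, and use $300\eta^2\le1$. Also use
$$\Big\langle\sum_t\xi_t',\,x-x_1\Big\rangle\le\frac{\|x-x_1\|^2}{2\eta}+\frac\eta2\Big\|\sum_t\xi_t'\Big\|^2.$$
The result is
$$\frac1T\sum_t\langle W(y_t),y_t-x\rangle\le\frac{\|x_1-x\|^2}{\eta T}+Y,$$
where
$$TY=\frac{3\eta}2\sum_t\big(\|\xi_t\|^2+\|\xi_t'\|^2\big)+\frac\eta2\Big\|\sum_t\xi_t'\Big\|^2-\sum_t\langle\xi_t',y_t-x_1\rangle.$$
The noises are martingale differences, so the conditional mean of $Y$ is at most $4\eta\sigma^2$.

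The function $Q_{\theta'}$ is within $2\kappa R'^2$ of its linearization at $\theta$. Convexity in $Q$ and the 6-Lipschitz property therefore give
$$\widehat F(\theta',\omega)\ge\widehat F(\theta,\omega)+\langle\nabla_\theta\widehat F(\theta,\omega),\theta'-\theta\rangle-12\kappa R'^2.\tag{7}$$
Write $y_t=(\theta_t',\omega_t')$. By (7) and concavity in $\omega$,
$$\langle W(y_t),y_t-x\rangle\ge\widehat F(\theta_t',\omega)-\widehat F(\theta,\omega_t')-12\kappa R'^2.$$
By (7) applied at $\widehat\theta$, the average of $\widehat F(\theta_t',\omega)$ is at least $\widehat F(\widehat\theta,\omega)-12\kappa R'^2$. By concavity, the average of $\widehat F(\theta,\omega_t')$ is at most $\widehat F(\theta,\widehat\omega)$. ∎

### A.4 Statistical error

Write $\mathbb E_N$ for the sample mean. We use the following inequality of Maurer (2016). Let $S$ be countable, and let $a_i:S\to\mathbb R$ and $\Phi_i:S\to\ell_2$ satisfy $a_i(x)-a_i(x')\le\|\Phi_i(x)-\Phi_i(x')\|$. Then, for independent random signs,
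$$\mathbb E\sup_x\sum_i\epsilon_ia_i(x)\le\sqrt2\,\mathbb E\sup_x\sum_{i,k}\epsilon_{ik}\Phi_i(x)_k.$$
By separability and continuity, all suprema below may be taken over countable sets.

**Lemma 8.** Let $X$ be a subset of a separable Hilbert space with diameter at most $D$. Suppose $|m_x(z)|\le M_0$ and $|m_x(z)-m_{x'}(z)|\le|A(z)(x-x')|$, where $A(z)$ is a linear map into a Euclidean space with Hilbert–Schmidt norm at most $M_1$. For square-integrable Hilbert-valued $\psi(z)$, the variable $\Xi=\sup_{x\in X}\|(\mathbb E_N-\mathbb E)m_x\psi\|$ satisfies
$$\mathbb E\,\Xi^2\le18(M_0+M_1D)^2\,\mathbb E\|\psi\|^2/N.$$

*Proof.* Write the norm as a supremum over $\|e\|\le1$ and symmetrize. Fix $x_0\in X$ and apply Maurer's inequality to
$$a_i(x,e)=m_x(z_i)\langle e,\psi(z_i)\rangle,\qquad\Phi_i(x,e)=\sqrt2\,\big(M_0\langle e,\psi(z_i)\rangle,\ \|\psi(z_i)\|A(z_i)(x-x_0)\big).$$
Cauchy–Schwarz then gives $\mathbb E\,\Xi\le4(M_0+M_1D)(\mathbb E\|\psi\|^2/N)^{1/2}$.

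Replacing $z_i$ by $z_i'$ changes $\Xi$ by at most $M_0(\|\psi(z_i)\|+\|\psi(z_i')\|)/N$. By the Efron–Stein inequality, $\operatorname{Var}\Xi\le2M_0^2\,\mathbb E\|\psi\|^2/N$. ∎

**Lemma 9.** Let the class be linear, and fix $\theta^\circ\in\Theta$ and $\alpha>0$. There are random variables $c_N$ and $\Xi$, with $\mathbb E\,\Xi^2\le C\mathcal N(\alpha)/N$, such that for all $(\theta,\omega)$ and $v=\theta-\theta^\circ$,
$$|\widehat F(\theta,\omega)-G(\theta,\omega)-c_N|\le\Xi\,\big(\langle v,\Sigma_Qv\rangle+\|u_\omega\|_I^2+5R^2\alpha\big)^{1/2}.$$

*Proof.* For $j\in\mathcal A$, put $m_{\theta,j}(s,a)=\int_0^1\pi_{\theta^\circ+tv}(j\mid s)\,dt-\mathbf 1\{j=a\}$. These numbers sum to zero over $j$. Therefore $f(\theta,\omega;z)-f(\theta^\circ,0;z)$ equals
$$\sum_jm_{\theta,j}(s,a)\langle v,\tilde\phi(s,j)\rangle+\sum_jm_{\theta,j}(s',a')\langle v,\beta\tilde\phi(s',j)\rangle+\Big(\delta_\theta-\frac{u_\omega(s)}4\Big)\langle\omega,I\chi(s)\rangle.$$
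Each multiplier is bounded by $C$. Each is also $C$-Lipschitz in the $2|\mathcal A|+1$ linear forms $\langle\theta,\phi(s,j)\rangle$, $\langle\theta,\phi(s',j)\rangle$ and $\langle\omega,\chi(s)\rangle$.

Apply Lemma 8 to each term, taking for $\psi$ the vectors
$$(\Sigma_Q+\alpha)^{-1/2}\tilde\phi(s,j),\qquad\beta(\Sigma_Q+\alpha)^{-1/2}\tilde\phi(s',j),\qquad(\Sigma_u+\alpha)^{-1/2}I\chi(s).$$
By (1), their second moments sum to at most $2\mathcal N(\alpha)$. They are paired with $(\Sigma_Q+\alpha)^{1/2}v$ or $(\Sigma_u+\alpha)^{1/2}\omega$, and each of these has norm at most the square root in the statement. Let $\Xi$ be the sum of the resulting suprema, and let $c_N=\widehat F(\theta^\circ,0)-G(\theta^\circ,0)$. ∎

**Lemma 10.** Every estimator $\widehat\theta\in\Theta$ satisfies
$$\mathbb E\,\mathcal E(\widehat\theta)\le\mathcal E^\circ+C\big(\sqrt{\mathcal E^\circ\mathfrak r_N}+\mathfrak r_N+\kappa\big)+2\,\mathbb E[\widehat g(\widehat\theta)-\widehat g^*].$$
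If $(\theta,\omega)$ has dimension $n$, this also holds without the term $\kappa$ and with $n\log(3RN)/N$ in place of $\mathfrak r_N$.

*Proof.* Fix $\theta^\circ\in\Theta$ and $\gamma\in(0,1/8]$. Put $S(\theta,\omega)=K(\theta)+\|u_\omega\|_I^2$.

*Step 1: a uniform deviation bound.* We construct random variables $c_N$ and $Z\ge0$ such that, for all $(\theta,\omega)$,
$$|\widehat F(\theta,\omega)-G(\theta,\omega)-c_N|\le\gamma\big(S(\theta,\omega)+\mathcal E(\theta^\circ)\big)+Z.\tag{8}$$
For a linear class, (5) gives $\langle v,\Sigma_Qv\rangle\le C(K(\theta)+K(\theta^\circ))$. Lemma 9 and Young's inequality then give (8) with $Z=C(\alpha+\Xi^2/\gamma)$.

A general class is within $\kappa R^2/2$ of its linearization at $\theta_0$, so linearizing changes each quantity in (8) by at most $C\kappa$. Thus (8) holds with
$$\mathbb EZ\le\frac C\gamma\Big(\alpha+\frac{\mathcal N(\alpha)}N\Big)+C\kappa.$$

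In dimension $n$ there is a second construction. The variable $f(\theta,\omega;z)-f(Q^*,0;z)$ is bounded by $C$. By (5) and (1), its second moment is at most $CS(\theta,\omega)$. By Bernstein's inequality, with probability at least $1-2e^{-x}$, its sample mean is within $\gamma S+Cx/(\gamma N)$ of $G$.

Take a union bound over a product of $1/N$-nets with at most $(3RN)^n$ points, and use that $f$ and $S$ are $C$-Lipschitz in the parameters. Integrating the tail gives (8) with $\mathbb EZ\le Cn\log(3RN)/(\gamma N)$.

*Step 2: comparison of risks.* Let $u^\theta$ be the critic that maximizes $G(\theta,\cdot)$. Since $G$ is quadratic in the critic, first-order optimality gives
$$G(\theta,\omega)\le\mathcal E(\theta)-\tfrac14\|u_\omega-u^\theta\|_I^2.\tag{9}$$
At $\omega=0$ this reads $K(\theta)+\frac14\|u^\theta\|_I^2\le\mathcal E(\theta)$. Using (8) at the critic $u^\theta$, we get
$$\widehat g(\theta)-c_N\ge(1-4\gamma)\mathcal E(\theta)-\gamma\mathcal E(\theta^\circ)-Z.$$
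Also $S(\theta^\circ,\omega)\le8\mathcal E(\theta^\circ)+2\|u_\omega-u^{\theta^\circ}\|_I^2$. So (8), (9) and $2\gamma\le1/4$ give
$$\widehat g(\theta^\circ)-c_N\le(1+9\gamma)\mathcal E(\theta^\circ)+Z.$$
Subtracting, we obtain for every $\theta$
$$\mathcal E(\theta)\le(1+28\gamma)\mathcal E(\theta^\circ)+4Z+2\big(\widehat g(\theta)-\widehat g^*\big).$$
Take expectations at $\widehat\theta$, and then take the infimum over $\theta^\circ$, $\alpha$ and $\gamma$. ∎

### A.5 Proofs of Theorems 3 and 5

*Theorem 3.* Apply Lemma 7 with $R'=R$, and take the supremum over $(\theta,\omega)$. Since $\widehat F(\theta,\widehat\omega)\le\widehat g(\theta)$,
$$\mathbb E[\widehat g(\widehat\theta)-\widehat g^*]\le\frac{5R^2}{\eta T}+4\eta\sigma^2+24\kappa R^2\le\Delta_T.$$
This is part (a). Part (b) follows from Lemma 10, and part (c) follows from (b) and Lemma 2. ∎

*Theorem 5.* Consider one run, with starting point $\theta$ and direction $v$ from (3). Since $\widehat g$ is convex and 6-Lipschitz in $Q$,
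$$\widehat g(\theta+\tau v)\le(1-\tau)\widehat g(\theta)+\tau(\widehat g^*+\varepsilon_{\tan})+3\kappa\tau^2D^2.$$
Apply Lemma 7 with $R'=\tau D$ and comparator $\theta+\tau v$. The expected gap $e_j$ after run $j$ satisfies
$$e_j\le(1-\tau)e_{j-1}+\tau\varepsilon_{\tan}+27\kappa\tau^2D^2+\frac{1+\tau^2D^2}{\eta T}+4\eta\sigma^2.$$
Iterate from $e_0\le C$. The population statements follow from the second part of Lemma 10 and from Lemma 2. ∎

### A.6 Proof of Proposition 4

We use Assouad's method. The states are $1,\dots,n$ and $o$, the actions are $0$ (the anchor) and $1$, and every transition leads to $o$. Put $\nu_0(j)=\mu/(1-\beta)$ and place the remaining mass on $o$, so that $d(j)=\mu$.

Let $Q_\theta(j,1)=\theta_j$, and let $Q_\theta=0$ elsewhere. Let the true parameter range over $\{0,t\}^n$, where $t^2=\min\{1/n,\,1/(N\mu)\}$. All anchor rewards equal $-\beta\log2$, and the stated properties hold.

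For parameters that differ in one coordinate, the sample laws have divergence $N\mu\log\cosh(t/2)\le1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. The two possible values of $\pi^*(1\mid j)$ differ by at least $t/6$. So under the uniform prior, any estimate of $\pi^*(1\mid j)$ errs by at least $t/12$ with probability at least $3/8$.

Applying Pinsker's inequality at each state, the Bayes risk is at least
$$n\cdot2\mu\cdot\frac{t^2}{144}\cdot\frac38=\frac1{192}\min\{\mu,\,n/N\}.\qquad∎$$

### A.7 Proof of Theorem 6

**Lemma 11 (Quantitative identification).** Let the class be linear and use the critic (4). Fix $\theta^\circ\in\Theta$ and put $\varepsilon=\|Q_{\theta^\circ}-Q^*\|_{2,*}$. For $\theta\in\Theta$, let $v=\theta-\theta^\circ$ and $e(s)=\langle v,\phi(s,a_s)\rangle/\|v\|$, with $e=0$ if $v=0$. There is $\omega$ with $\|\omega\|\le\min\{1,\|v\|\}$ such that
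$$G(\theta,\omega)+\varepsilon^2\ge\tfrac12\big(\mathrm{KL}(\theta)+\varepsilon^2\big)+c_1\|v\|^2\big(\mathbb E\,e(s)^2\big)^{q/2},\tag{10}$$
where $c_1>0$ depends only on $(\beta,p,B,R)$. Moreover,
$$\|Q_\theta-Q_{\theta^\circ}\|_{2,*}^2\le2\|v\|^2\,\mathbb E\,e(s)^2+C\big(\mathrm{KL}(\theta)+\varepsilon^2\big).\tag{11}$$

*Proof.* For (11), split $Q_\theta-Q_{\theta^\circ}$ into its anchor value $\|v\|e(s)$ and its differences from that value. Bound the differences by comparing both functions with $Q^*$, using (5) and (6).

For (10), the case $v=0$ follows with $\omega=0$, so assume $v\ne0$. Let $H(s)=(Q_{\theta^\circ}-Q^*)(s,a_s)$. Since $V_Q(s')=Q(s',a_{s'})+\ell_Q(s',a_{s'})$,
$$\delta_\theta-\delta_{Q^*}=\|v\|\big(\beta e(s')-e(s)\big)+\varrho,$$
where
$$\varrho=\beta H(s')-H(s)+\beta(\ell_\theta-\ell_{Q^*})(s',a_{s'}).$$
By (1), (5) and (6), $\mathbb E\varrho^2\le C(\mathrm{KL}(\theta)+\varepsilon^2)$.

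Put $J=\mathbb E[Ie(s)^q]$. By (1) and $\pi^*\ge p$, we have $\mathbb E\,e(s')^q\le J/(\beta p)$. Hölder's inequality and the choice of $q$ give
$$\beta\,\mathbb E\big[Ie(s)^{q-1}e(s')\big]\le\beta(\beta p)^{-1/q}J\le\sqrt\beta\,J.$$

Take $\omega=-t(v/\|v\|)^{\otimes(q-1)}$ with $t>0$. Then $u_\omega=-te^{q-1}$, and $\|u_\omega\|_I^2\le t^2J$ because $|e|\le1$ and $q\ge2$. Young's inequality gives
$$|\mathbb E[Iu_\omega\varrho]|\le\tfrac12(\mathrm{KL}(\theta)+\varepsilon^2)+Ct^2J.$$
Using $b_{Q^*}=0$ and $K\ge\mathrm{KL}$, we obtain, for some $1\le C_1\le C$,
$$G(\theta,\omega)\ge\tfrac12\mathrm{KL}(\theta)-\tfrac12\varepsilon^2+tJ\big((1-\sqrt\beta)\|v\|-C_1t\big).$$
Choose $t=(1-\sqrt\beta)\|v\|/(2RC_1)$, which is at most $\min\{1,\|v\|\}$. Finally, $J\ge p(\mathbb E\,e^2)^{q/2}$ by Jensen's inequality. ∎

Below, $C'$ denotes constants with the dependence allowed in Theorem 6.

**Part (a).** Since $\|\phi\|\le1$, the dimension of $\theta$ is at most $1/\lambda_0$. Hence $\mathcal N(\alpha)\le C'$ for all $\alpha$. Choose $\theta^\circ$ with $\varepsilon=\varepsilon_{\rm app}$.

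The left side of (11) is at least $\lambda_0\|v\|^2$. So either $\mathbb E\,e^2\ge\lambda_0/4$ or $\mathrm{KL}(\theta)+\varepsilon^2\ge\lambda_0\|v\|^2/C$. In both cases (10) yields
$$G(\theta,\omega)\ge\mu\|v\|^2-\varepsilon^2\tag{12}$$
for the critic of Lemma 11, where $\mu>0$ depends only on $(\beta,p,B,R,\lambda_0)$. Set $\Gamma=\lceil10/\mu\rceil$.

Consider run $j$. Let $v_{j-1}$ and $v_j$ be the differences of its starting point and its output from $\theta^\circ$. Let $\omega$ be the critic of Lemma 11 at the output $\widehat\theta$. Apply Lemma 9 with $\alpha=1/N$, so that $\mathbb E\,\Xi^2\le C'/N$. By (12) and $\|\omega\|\le\|v_j\|$,
$$\widehat F(\widehat\theta,\omega)-c_N\ge\mu\|v_j\|^2-\varepsilon^2-C\Xi\big(\|v_j\|+N^{-1/2}\big)\ge\frac\mu2\|v_j\|^2-C'\Big(\varepsilon^2+\Xi^2+\frac1N\Big).$$
Put $U=\|u_{\widehat\omega}\|_I$. Lemma 9 and (6) also give
$$\widehat F(\theta^\circ,\widehat\omega)-c_N\le K(\theta^\circ)+\big(\|b_{\theta^\circ}\|_I+\Xi\big)U-\frac{U^2}4+\frac{C\Xi}{\sqrt N}\le C\Big(\varepsilon^2+\Xi^2+\frac1N\Big).$$

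Insert both bounds into Lemma 7, with $\kappa=0$ and $1/(\eta T_j)=1/\Gamma\le\mu/10$:
$$\frac\mu2\|v_j\|^2\le\frac\mu{10}\big(\|v_{j-1}\|^2+\|v_j\|^2\big)+Y+C'\Big(\varepsilon^2+\Xi^2+\frac1N\Big).$$
Taking expectations,
$$\mathbb E\|v_j\|^2\le\frac14\,\mathbb E\|v_{j-1}\|^2+C'\Big(\varepsilon^2+\frac1N+\frac{\sigma^2}{T_j}\Big).$$

With batches of size one, $\sigma\le C$. After $k$ doubling runs, the recursion gives $\mathbb E\|v_k\|^2\le C'(\varepsilon^2+1/N+2^{-k})$, and $T\le40\Gamma2^k$. With full batches, $\sigma=0$, and the last term becomes $4^{-k}$ with $T=20\Gamma k$. The claim follows from $\|Q_{\widehat\theta}-Q^*\|_{2,*}\le\|v_k\|+\varepsilon$.

**Part (b).** Suppose first that the class is linear. Since $\|v\|\le2R$, the last term of (10) is at least $c_1(2R)^{2-q}(\|v\|^2\,\mathbb E\,e^2)^{q/2}$. Combining this with $G\le\mathcal E$, inequality (11) and boundedness,
$$\|Q_\theta-Q^*\|_{2,*}^2\le C'\big(\mathcal E(\theta)+\varepsilon^2\big)^{2/q}.$$
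For a general class, apply this to the linearization at $\theta_0$. Doing so adds $C\kappa\le C\Delta_T$ inside the parentheses.

Let $\varepsilon$ decrease to $\varepsilon_{\rm app}$. By Lemma 2 and (6), $\mathcal E^\circ\le C\varepsilon_{\rm app}^2$. Theorem 3(b) and Jensen's inequality give the claim. In both parts, the bound on $\mathcal E_{\exp}$ follows from (6). ∎

**Data without $a'$.** With fresh triples, the gradients are unbiased for the population objective $F_0$ of Appendix A.1, which is convex in $Q$. Lemma 7 therefore holds with $F_0$ in place of $\widehat F$. Lemma 11 used only $K\ge\mathrm{KL}$, which now holds with equality. The proof of part (a) then applies with $\Xi=0$ and without the terms $1/N$. ∎
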